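# Heavy Tails and Finite-Time Blow-Up in Risk-Seeking Motor Control with Control-Dependent Noise

Claude

*Autonomous unpublished manuscript*

**Abstract—** Risk-sensitive models of motor control usually compute the controller after removing the control-dependent noise from the plant. This paper asks what a risk-seeking subject does when that noise is kept. We consider linear plants in which every nonzero command is noisy, under range and controllability conditions satisfied by a standard arm model. For every negative risk parameter, any optimal finite-horizon control incurs a cost exceeding a large level $s$ with probability at least of order $s^{-1/2}$. Its mean cost is therefore infinite. If the motor noise has effective dimension greater than two, any optimal control blows up with positive probability. The same conclusions hold for any locally Lipschitz feedback that is optimal for the long-run cost. For an isotropic plant, we construct the optimal feedback and show that it grows quadratically. This feedback attains our tail exponents when the effective dimension is below two, and blows up almost surely when it is above two.

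## I. INTRODUCTION

The variability of muscle force increases with the motor command, and this observation is central to optimal control models of movement [1], [2]. A second observation is that subjects are sensitive to risk [3], and in some motor tasks they seek it [4]. Risk attitude is commonly modeled by Jacobson's exponential quadratic cost [5], whose parameter $\alpha$ is negative for a risk-seeking subject.

Cui, Pang and Jiang [6] place both effects in one model and allow either sign of $\alpha$. Their learning algorithm uses data corrupted by control-dependent noise, but the linear controller that it learns is optimal for the plant without this noise. For $\alpha<0$, this leaves a natural question. The subject likes variability and can produce as much of it as desired by issuing large commands. What does the optimal controller do with this opportunity?

Earlier work treats neighboring problems. For $\alpha=0$, the optimal controller remains linear under control-dependent noise [7]. Input noise whose covariance is independent of the command leaves the risk-sensitive gain unchanged [8]. With multiplicative noise, explicit risk-sensitive controllers are known for specially structured systems [9] and for modified criteria [10]. The general results of [11], [12] exclude unbounded controls in the diffusion coefficient, where the Hamiltonian can be infinite [12]. Closest in spirit is the work of Huh and Sejnowski [13], who solve a scalar problem with control-dependent noise in the limit of vanishing control cost. Multiplicative noise is also known to produce algebraic stationary tails under linear feedback [14], but then all moments are finite on finite horizons. To our knowledge, the question above has not been studied.

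In this paper, we show that the subject uses the motor noise as a lottery. Under Assumption 1 below, the outcome is governed by an effective dimension $\nu\ge1$ of the noise. First, we bound from below the cost tail of every optimal or nearly optimal finite-horizon control (Theorem 1). The exponent is $1-\nu/2$ for $\nu<2$ and zero for $\nu>2$, whatever the drift, the weights and the size of $\alpha<0$. Second, we extend the bound to optimal locally Lipschitz feedbacks for the long-run cost of [6] (Theorem 2). These two theorems do not assert that an optimum exists. Third, we solve an isotropic model, in which an optimum does exist and the bounds are sharp for $\nu\ne2$ (Theorem 3).

Three ideas in the proofs are borrowed: Harnack inequalities obtained by coupling and change of measure [15], the compression of an unbounded control into a vanishing time, familiar from face-lifting in finance [16], and the trace-to-norm test for transience [17], [18].

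Section II formulates the problem and proves the general bounds. Section III treats the arm model and the isotropic model. Section IV concludes.

*Notations:* $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ is the spectral norm of a matrix or the supremum norm of a function. $\mathbb E_\sigma$ and $\mathbb P_\sigma$ denote conditioning on the past at a stopping time $\sigma$. The unindexed letters $c,C$ denote positive constants that may change from line to line.

## II. RISK-SEEKING CONTROL WITH CONTROL-DEPENDENT NOISE

### A. Risk-Seeking Optimal Control

Consider the system and accumulated cost of [6],

$$dx=(Ax+Bu)\,dt+\sum_{k=1}^qC_ku\,dw_k+D\,d\zeta,\qquad Z_t=\int_0^t(x^TQx+u^TRu)\,dr. \tag{1}$$

Here $x\in\mathbb R^n$, $u\in\mathbb R^m$, $Q\succ0$, $R\succ0$, and $w\in\mathbb R^q$ and $\zeta\in\mathbb R^{n_\zeta}$ are independent standard Brownian motions.

A *control* is a progressively measurable process in their filtration such that $t\mapsto\int_0^t|u|^2$ is continuous with values in $[0,\infty]$. It *blows up* when this integral becomes infinite. From then on, we set $Z_t=\infty$, and all expressions containing the factor $e^{-\theta Z_t}$ are zero. Every locally Lipschitz feedback defines a control.

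Fix $\alpha<0$ and put $\theta=-\alpha/2$. The long-run and finite-horizon costs are

$$\mathscr J(x,u)=\limsup_{\tau\to\infty}\frac{-1}{\theta\tau}\log\mathbb E e^{-\theta Z_\tau},\qquad J_\tau(x,u)=\frac{-1}{\theta}\log\mathbb E e^{-\theta(Z_\tau+G(x(\tau)))}, \tag{2}$$

where $x$ is the initial state and $G\ge0$ is any continuous terminal cost. Let $V_\tau(x)=\inf_uJ_\tau(x,u)$. These functions are the iterates of value iteration for (1), started at $G$.

Let $\mathcal N=\sum_k\operatorname{Im}C_k$, and let $\Pi$ be the orthogonal projection onto $\mathcal N^\perp$.

**Assumption 1:** $\sum_kC_k^TC_k\succ0$, $\ \operatorname{Im}B\subseteq\mathcal N\subseteq\operatorname{Im}D$, and $(A,D)$ is controllable.

This assumption is in force throughout Section II. Define the covariance and the *effective dimension* of the motor noise by

$$\Sigma(u)=\sum_kC_kuu^TC_k^T,\qquad \nu=\min_{u\ne0}\frac{\operatorname{Tr}\Sigma(u)}{\|\Sigma(u)\|}\ge1. \tag{3}$$

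Set $\chi=1-\nu/2$ if $\nu<2$, and $\chi=0$ if $\nu>2$. If $\nu=2$, let $\chi$ be any number in $(0,1/2]$.

We use two elementary estimates for stopping times $\sigma\le\sigma'\le T$. By the Cauchy–Schwarz and Doob inequalities,

$$Z_{\sigma'}-Z_\sigma\le s\ \text{ a.s.}\quad\Longrightarrow\quad\mathbb E_\sigma\sup_{[\sigma,\sigma']}|x-x(\sigma)|^2\le C(1+s). \tag{4}$$

By Assumption 1, the Itô drift of $|x|^2$ is at least $c|u|^2-C|x|^2$. Localization shows that blow-up cannot occur while $x$ stays bounded, and that in this case

$$\mathbb E_\sigma[Z_{\sigma'}-Z_\sigma]\le C\,\mathbb E_\sigma\sup_{[\sigma,\sigma']}|x|^2. \tag{5}$$

### B. Value Iteration and Instantaneous Gambles

In this subsection and the next, fix $T,H>0$ and suppose that

$$|x_0|\le H,\qquad V_T(x_0)\le H. \tag{6}$$

Constants may depend on the matrices in (1) and on $\alpha,\chi,T,H$, but not on $G$, $x_0$ or the control.

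The dynamic programming principle states that $e^{-\theta(Z_t+V_{\tau-t}(x(t)))}$, $0\le t\le\tau$, is a supermartingale for every control, and that the supremum over controls of its expectation is $e^{-\theta V_\tau(x(0))}$. The usual proof applies here. A control conditioned on the past is again a control [19]. Nearly optimal controls can be pasted over a countable partition, because $J_\tau(\cdot,u)$ and $V_\tau$ are continuous. The continuity of $V_\tau$ comes from the first step of the next proof, which works for every $\tau>0$ and does not use the principle.

**Lemma 1:** For $T/8\le\tau\le T$,

$$\big|\sqrt{V_\tau(x)}-\sqrt{V_\tau(x')}\big|\le C|x-x'|,\qquad V_\tau(x)\le C(1+|x|^2). \tag{7}$$

For $T/4\le\tau\le\tau+h\le T$,

$$V_{\tau+h}(x)\le V_\tau(x)+C\sqrt{h(1+V_\tau(x))}+ChV_\tau(x). \tag{8}$$

*Proof:* Choose a deterministic $\xi$ steering $\dot e=Ae+D\xi$ from $e(0)=x'-x$ to $e(\tau)=0$, with $\int(|e|^2+|\xi|^2)\le C|x-x'|^2$. Given a control $u(w,\zeta)$ from $x$, apply $u'=u(w,\zeta-\int\xi)$ from $x'$. The new state is the old state, evaluated on the shifted noise, plus $e$.

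Let $X=e^{-\theta(Z_\tau+G(x(\tau)))}$ for the old trajectory, and let $\Gamma=\exp(-\int\xi^Td\zeta-\frac12\int|\xi|^2)$. For $\epsilon>0$, the Cameron–Martin formula and Young's inequality give

$$e^{-\theta J_\tau(x',u')}\ge e^{-C(1+1/\epsilon)|x-x'|^2}\,\mathbb E[X^{1+\epsilon}\Gamma].$$

By Hölder's inequality,

$$\mathbb E[X^{1+\epsilon}\Gamma]\ge(\mathbb EX)^{1+\epsilon}(\mathbb E\Gamma^{-1/\epsilon})^{-\epsilon}=(\mathbb EX)^{1+\epsilon}e^{-\frac12(1+1/\epsilon)\int|\xi|^2}.$$

Hence $V_\tau(x')\le(1+\epsilon)V_\tau(x)+C(1+1/\epsilon)|x-x'|^2$. Optimizing over $\epsilon$ proves the first part of (7).

Next, put $t=T-\tau$. By (6) and dynamic programming, some control from $x_0$ has $Z_t+V_\tau(x(t))\le C$ with probability at least $c$. By (4), $|x(t)|$ is at most a larger constant on part of this event. Thus $V_\tau\le C$ at some point of a fixed ball, and the second part of (7) follows from the first.

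Applying $u=0$ for time $h$, and using Jensen's inequality and (7), we get

$$V_{\tau'+h}\le V_{\tau'}+\omega,\qquad\omega(x)=C\big(\sqrt h(1+|x|)+h|x|^2\big),\qquad T/8\le\tau'\le T-h.$$

To improve this to (8), take a control with $j=J_\tau(x,u)<\infty$, and let $\mathbb Q$ have density $X/\mathbb EX$. Jensen's inequality gives $\mathbb E^{\mathbb Q}Z_\tau\le j$. For $0\le r\le T/8$,

$$e^{-\theta V_{\tau+h}(x)}\ge\mathbb Ee^{-\theta(Z_r+V_{\tau-r}(x(r))+\omega(x(r)))}\ge\mathbb E[Xe^{-\theta\omega(x(r))}]\ge e^{-\theta j-\theta\mathbb E^{\mathbb Q}\omega(x(r))}.$$

Take logarithms, average over $r$, and use $\mathbb E^{\mathbb Q}\int_0^\tau|x|^2\le Cj$. Letting $j\downarrow V_\tau(x)$ proves (8). ■

As an infimum of continuous functions, $V_\tau(x)$ is upper semicontinuous in $\tau$. Together with Lemma 1, this makes it left-continuous in $\tau\in(T/4,T]$, locally uniformly in $x$. Consequently,

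$$Y_t=e^{-\theta(Z_t+V_{T-t}(x(t)))} \tag{9}$$

is a bounded supermartingale that is right-continuous on $[0,T/2]$, so optional sampling applies there.

The next lemma says that the subject can gamble in zero time, paying only for the command.

**Lemma 2:** Let $T/2\le\tau\le T$. Let $v$ be a control on a bounded interval $[0,\ell]$ with $\int|v|^2$ bounded, and put $\mu=\sum_k\int C_kv\,dw_k$. Then

$$\mathbb E\exp\Big(-\theta\int v^TRv-\theta V_\tau(x+\mu)\Big)\le e^{-\theta V_\tau(x)}. \tag{10}$$

Moreover,

$$V_\tau(x)\le C(1+|x|+|\Pi x|^2). \tag{11}$$

*Proof:* Evaluate $v$ on the Brownian motion $\epsilon^{-1/2}(w,\zeta)(\epsilon\,\cdot)$, and call the result $v^\epsilon$. Apply $u(t)=\epsilon^{-1/2}v^\epsilon(t/\epsilon)$ on $[0,\epsilon\ell]$. The pair $(\int u^TRu,\ \sum_k\int C_ku\,dw_k)$ has the law of $(\int v^TRv,\ \mu)$. All other contributions to the cost and the displacement tend to zero in probability as $\epsilon\to0$. Dynamic programming and left-continuity give (10).

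For (11), write $x=\Pi x-\sum_kC_ke_k$ with $|e_k|\le C|x|$. Put $K=\sqrt{1+|x|}$, and take $v=e_k/K$ on $[k-1,k)$ for $k=1,\dots,q$. Then $\int v^TRv\le C|x|$. Let $\tilde{\mathbb P}$ give $w_k$ the drift $K$ on $[k-1,k)$. Its relative entropy is $qK^2/2$. Under $\tilde{\mathbb P}$, the vector $x+\mu$ has mean $\Pi x$ and variance at most $C|x|$. By (10) and Jensen's inequality,

$$V_\tau(x)\le C|x|+\frac{qK^2}{2\theta}+\tilde{\mathbb E}V_\tau(x+\mu).$$

Now apply (7). ■

### C. Heavy Tails on a Finite Horizon

By (11), a large error in $\mathcal N$ has a value that is only linear in its size, whereas waiting costs a quadratic amount per unit time. We show that a nearly optimal subject must therefore gamble quickly, and that a quick gamble often doubles the error.

Fix a control and numbers $s\ge M>1$. Let $\sigma$ be a stopping time, and work on an event, known at time $\sigma$, on which

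$$|x(\sigma)|=M,\quad|\Pi x(\sigma)|\le\sqrt M,\quad Z_\sigma<s,\quad\sigma+M^{-1/2}\le T/2. \tag{12}$$

A *stage* runs from $\sigma$ to the first time $\sigma'$ at which one of the following holds:

$$|x|=2M,\quad|x|=M^{19/20},\quad|\Pi x|=\sqrt{2M},\quad t=\sigma+M^{-1/2},\quad Z_t=s. \tag{13}$$

The stage *succeeds* on the event $U=\{|x(\sigma')|=2M,\ Z_{\sigma'}<s\}$. Put $\eta=\mathbb E_\sigma[Y_\sigma-Y_{\sigma'}]\ge0$.

**Lemma 3:** There is $\iota>0$ such that, for all sufficiently large $M$,

$$4^{-\chi}(1-CM^{-\iota})-\mathbb P_\sigma(Z_{\sigma'}=s)-e^{Cs}\eta\ \le\ \mathbb P_\sigma(U)\ \le\ Cs/M^2. \tag{14}$$

*Proof:* The upper bound follows from (4). For the lower bound, we first prove that

$$\mathbb E_\sigma[\sigma'-\sigma]\le CM^{-3/4}+e^{Cs}\eta. \tag{15}$$

By (11), $V_{T-t}(x(t))\le CM$ during the stage, and hence $Y_t\ge e^{-Cs}$. By (5), $\mathbb E_\sigma[Z_{\sigma'}-Z_\sigma]\le CM^2$.

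Put $h=M^{-11/4}$ and $\tau_0=\sigma$. Let $\tau_{i+1}$ be the first $t\ge\tau_i$ at which

$$t=\tau_i+h,\quad\text{or}\quad\int_{\tau_i}^t|u|^2=1,\quad\text{or}\quad|\zeta(t)-\zeta(\tau_i)|^2=6n_\zeta h,\quad\text{or}\quad t=\sigma'.$$

Call step $i$ *slow* if $\tau_{i+1}=\tau_i+h$. On $\{\tau_i<\sigma'\}$, with integrals taken over this step, put $\mu=\sum_k\int C_ku\,dw_k$ and

$$L=\frac{Y_{\tau_{i+1}}}{Y_{\tau_i}},\qquad\tilde L=\exp\Big(-\theta\int u^TRu-\theta V_{T-\tau_i}(x(\tau_i)+\mu)+\theta V_{T-\tau_i}(x(\tau_i))\Big).$$

Then $\delta_i:=1-\mathbb E_{\tau_i}L\ge0$, and $\mathbb E_{\tau_i}\tilde L\le1$ by (10).

The stopping rules give $|x(\tau_{i+1})-x(\tau_i)-\mu|\le C\sqrt h$. Lemma 1 therefore yields

$$\log(\tilde L/L)\ge\theta\int x^TQx-C\sqrt{Mh}.$$

On a slow step, the first term is at least $2\beta$, where $\beta=\frac12\theta\lambda_{\min}(Q)M^{-17/20}$. The second term is $CM^{-7/8}$, which is at most $\beta$ for large $M$. Hence $\tilde L\ge L(1-\beta+2\beta\mathbf 1_{\rm slow})$. Taking expectations gives

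$$\mathbb E_{\tau_i}[L\mathbf 1_{\rm slow}]\le\frac12+\frac{\delta_i}{2\beta}.$$

Since $\mathbf 1_{\rm slow}\le\frac43L\mathbf 1_{\rm slow}+\mathbf 1_{L<3/4}$ and $\mathbf 1_{L<3/4}\le C(L-1-\log L)$, we obtain

$$\mathbb P_{\tau_i}(\text{slow})\le\frac23+\frac{\delta_i}\beta+C\,\mathbb E_{\tau_i}[-\log L].$$

By Doob's inequality, the third stopping rule applies with probability at most $1/6$. Some rule must apply, so

$$\frac16\le\frac{\delta_i}\beta+C\,\mathbb E_{\tau_i}[-\log L]+\mathbb E_{\tau_i}\int|u|^2+\mathbb P_{\tau_i}(\tau_{i+1}=\sigma').$$

Multiply by $\mathbf 1_{\tau_i<\sigma'}$, sum over finitely many initial indices, and take $\mathbb E_\sigma$. The terms $-\log L$ telescope to at most $\theta(Z_{\sigma'}-Z_\sigma)+CM$. The expected sum of the $\delta_i$ is at most $e^{Cs}\eta$. Thus the number $N$ of steps satisfies $\mathbb E_\sigma N\le CM^2+6e^{Cs}\eta/\beta$. Since $\sigma'-\sigma\le hN$ and $h\le C\beta$, (15) follows.

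If the last term of (15) exceeds $M^{-3/4}$, the lower bound in (14) is trivial after enlarging $C$, because $s\ge M$. We may therefore assume $\mathbb E_\sigma[\sigma'-\sigma]\le CM^{-3/4}$. Since $\Pi B=\Pi C_k=0$, we get

$$\mathbb E_\sigma|\Pi x(\sigma')-\Pi x(\sigma)|\le CM^{1/4}.$$

By Markov's inequality, the third and fourth exits in (13) have probability at most $CM^{-1/4}$. Also, by Cauchy–Schwarz,

$$\mathbb E_\sigma\int_\sigma^{\sigma'}(1+|Ax+Bu|)\,dt\le CM^{5/8}. \tag{16}$$

Let $\gamma=2\chi$ if $\chi>0$, and $\gamma=\max(2-\nu,-1)$ otherwise. Then $0<|\gamma|\le1$ and $\gamma\ge2-\nu$. For $f(x)=|x|^\gamma/\gamma$, definition (3) gives

$$\operatorname{Tr}(\Sigma(u)\nabla^2f)\ge|x|^{\gamma-2}(\nu+\gamma-2)\|\Sigma(u)\|\ge0.$$

During the stage, $|\nabla f|+\|\nabla^2f\|\le CM^{\gamma-9/10}$. Put $z=|x(\sigma')|/M\in[M^{-1/20},2]$. Itô's formula and (16) show that

$$\mathbb E_\sigma[z^\gamma]/\gamma\ge1/\gamma-CM^{-1/4}.$$

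If $\gamma>0$, then $2^\gamma\,\mathbb P_\sigma(z>M^{-1/20})\ge1-CM^{-\gamma/20}$. If $\gamma<0$, then $\mathbb P_\sigma(z=M^{-1/20})\le CM^{-|\gamma|/20}$. In both cases, the second exit is avoided with probability at least $4^{-\chi}(1-CM^{-\iota})$, where $\iota=|\gamma|/20$. Subtracting the probabilities of the last three exits proves (14). ■

**Theorem 1:** Let Assumption 1 hold, and let $\alpha<0$ and $T,H>0$. There are $c,C,s_0>0$ with the following property. If (6) holds and $J_T(x_0,u)\le V_T(x_0)+\delta$ with $\delta\ge0$, then

$$\mathbb P(Z_T\ge s)\ge cs^{-\chi}-\delta e^{Cs}\qquad\text{for all }s\ge s_0. \tag{17}$$

In particular:

1. Every optimal control has $\mathbb E\sqrt{Z_T}=\infty$. No control with $\mathbb E\int_0^T|u|^2<\infty$ is optimal.
2. If $\nu>2$, every optimal control blows up by time $T$ with probability at least $c$.
3. For small $\delta>0$, every $\delta$-optimal control has $\mathbb EZ_T\ge c(\log(1/\delta))^{1-\chi}$.

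*Proof:* Put $M_j=2^jM_0$. Choose $M_0\ge(H+1)^2$ so large that Lemma 3 applies with $CM_0^{-\iota}\le1/2$, and $\sum_jM_j^{-1/2}\le T/4$.

We first show that, under any control, (12) is reached with $M=M_0$ and probability bounded below. Choose $v$ with $Dv\in\mathcal N$ and $|Dv|=1$. For $t_0\le T/4$, let $\sigma_0$ be the minimum of $t_0$ and the first time that $|x|=M_0$. Let $\tilde{\mathbb P}$ give $\zeta$ the drift $Kv/t_0$ on $[0,t_0]$. The proof of (5) gives $\tilde{\mathbb E}Z_{\sigma_0}\le C(M_0^2+M_0K)$, uniformly in $t_0$. Hence

$$\tilde{\mathbb E}\,\big|x(\sigma_0)-x_0-(K\sigma_0/t_0)Dv\big|\le C\big(M_0+\sqrt{M_0K}\big).$$

If $|x(\sigma_0)|<M_0$, the norm on the left is at least $K-2M_0$. Choose $K$ so that this has $\tilde{\mathbb P}$-probability at most $1/4$.

Since $\Pi Dv=0$, we also have $\tilde{\mathbb E}|\Pi x(\sigma_0)-\Pi x_0|\le C(t_0M_0+\sqrt{t_0})$. Choose $t_0$ so that $\tilde{\mathbb P}(|\Pi x(\sigma_0)|>H+1)\le1/4$. Then choose $s_0$ so that $\tilde{\mathbb P}(Z_{\sigma_0}\ge s_0)\le1/4$.

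For $s\ge s_0$, the event $U_0$ that (12) holds at $\sigma_0$ with $M=M_0$ satisfies $\tilde{\mathbb P}(U_0)\ge1/4$. By Cauchy–Schwarz,

$$\mathbb P(U_0)\ge\tfrac1{16}e^{-K^2|v|^2/t_0}.$$

Let $\ell$ be the first index for which the upper bound in (14), at $M=M_\ell$, is at most $1/8$. After enlarging $s_0$, we have $M_\ell\le C\sqrt s\le s$.

For $j=0,\dots,\ell$, run a stage on $U_j$ from $\sigma_j$ with $M=M_j$. Let $\sigma_{j+1}$ be its end and $U_{j+1}\subseteq U_j$ its success event. Off $U_j$, put $\sigma_{j+1}=\sigma_j$. Define

$$p_j=\mathbb P(U_j),\qquad r_j=\mathbb P(U_j,\ Z_{\sigma_{j+1}}=s)+e^{Cs}\,\mathbb E[Y_{\sigma_j}-Y_{\sigma_{j+1}}].$$

The events appearing in the $r_j$ are disjoint, and $Y_0-\mathbb EY_T\le\theta\delta$. Therefore

$$\sum_{j\le\ell}r_j\le\mathbb P(Z_T\ge s)+\theta\delta e^{Cs}.$$

Lemma 3 gives $p_{j+1}\ge4^{-\chi}(1-CM_j^{-\iota})p_j-r_j$. Since $\prod_j(1-CM_j^{-\iota})>0$, it follows that $p_\ell\ge c4^{-\chi\ell}-\sum_{j<\ell}r_j$. At the last stage, $p_\ell/8\ge p_{\ell+1}\ge p_\ell/4-r_\ell$, so $p_\ell\le8r_\ell$. Thus $8\sum_{j\le\ell}r_j\ge c4^{-\chi\ell}\ge cs^{-\chi}$, which proves (17).

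Statements 1 and 2 follow by taking $\delta=0$, since $\chi\le1/2$ and square-integrable controls have $\mathbb EZ_T<\infty$. Statement 3 follows by taking $s=\log(1/\delta)/(2C)$. ■

### D. Heavy Tails for the Long-Run Cost

For a locally Lipschitz feedback $u=\pi(x)$ and a bounded continuous $f\ge0$, define

$$S_tf(x)=\mathbb E_x^\pi[e^{-\theta Z_t}f(x(t))],\qquad\mathcal S_tf(x)=\sup_u\mathbb E_x^u[e^{-\theta Z_t}f(x(t))].$$

Under $\pi$, continuous dependence up to exit times shows that $Z_t\in[0,\infty]$ is continuous in probability in the initial state, and that $S_tf$ is continuous.

**Lemma 4:** If $f\not\equiv0$ and $t>0$, then $S_tf>0$ everywhere. Moreover, $\mathcal S_11(x)\to0$ as $|x|\to\infty$.

*Proof:* Choose a continuous $\xi$ steering $\dot x=Ax+D\xi$ from the initial state into $\{f>0\}$ at time $t$. Under $\pi$, put

$$e=\int(Bu-D\xi)\,dr+\sum_k\int C_ku\,dw_k+D\zeta\ \in\operatorname{Im}D.$$

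As long as $|e|\le\epsilon\le1$, the state stays within $C\epsilon$ of the steered path, and $u$ is bounded. Give $\zeta$ the bounded drift $\xi-KD^\dagger e$ until $|e|=\epsilon$. Under this equivalent measure, the drift of $|e|^4$ is at most $-4K|e|^4+C|e|^2\le C/K$. The probability that $|e|$ reaches $\epsilon$ by time $t$ is thus less than one for large $K$. Taking $\epsilon$ small proves the first claim.

For fixed $s$ and large $|x|$, the event $Z_1\le s$ requires a displacement of at least $|x|/2$. By (4), its probability is at most $C(1+s)/|x|^2$ under every control. This proves the second claim. ■

**Theorem 2:** Let Assumption 1 hold and $\alpha<0$. Suppose that a locally Lipschitz feedback $\pi$ minimizes $\mathscr J$ over all controls from some initial state. Then, from every initial state $x_1$,

$$\liminf_{s\to\infty}s^\chi\,\mathbb P^\pi_{x_1}(Z_1\ge s)>0.$$

In particular, $\pi$ does not have linear growth, and if $\nu>2$ it blows up with positive probability.

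*Proof:* For the zero feedback and a compactly supported $f\not\equiv0$, Lemma 4 gives $S_1f\ge cf$ and $S_1f>0$. Hence the optimal cost is finite.

For $\pi$, write $S=S_1$ and $\Lambda=\lim_j\|S^j1\|^{1/j}\le1$. We have $\mathscr J(x,\pi)\ge-\theta^{-1}\log\Lambda$ for all $x$, so $\Lambda>0$. For $z>\Lambda$, the function $\psi=\sum_{j\ge0}z^{-j}S^j1$ is bounded and continuous, with $\psi\ge1$ and

$$S\psi=z(\psi-1)\le z(1-1/\|\psi\|)\psi.$$

Thus $1/\|\psi\|\le1-\Lambda/z$. Normalizing and letting $z\downarrow\Lambda$ yields continuous functions $\varphi_j>0$ with $\|\varphi_j\|=1$ and $\|S\varphi_j-\Lambda\varphi_j\|\to0$.

Choose a closed ball $\mathcal B$ outside which $\mathcal S_11\le\Lambda^2/2$. For large $j$, we have $S\varphi_j>\Lambda/2$ at some point, which must lie in $\mathcal B$. Take $T=1$ and $G=-\theta^{-1}\log\varphi_j$. By (7), condition (6) then holds at all points within distance one of $x_1$, with $H$ independent of $j$. Let $c,s_0$ be the constants of Theorem 1.

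Suppose that $\mathbb P_{x_1}^\pi(Z_1\ge s)<cs^{-\chi}/2$ for some $s\ge s_0$. This probability is upper semicontinuous in the initial state, so the inequality holds on a neighborhood of $x_1$. By (17), $J_1(\cdot,\pi)-V_1$ is bounded below there by a positive constant independent of $j$. Hence

$$\mathcal S_1\varphi_j\ge S\varphi_j+g$$

for a fixed bounded continuous $g\ge0$ with $g\not\equiv0$. Dynamic programming gives

$$\mathcal S_2\varphi_j\ge S^2\varphi_j+Sg\ge\Lambda^2\varphi_j+Sg-o(1),$$

uniformly in the state as $j\to\infty$.

By Lemma 4, we can choose $\epsilon\in(0,1)$ with $\epsilon\le\min_{\mathcal B}Sg$. Then $Sg-\epsilon\,\mathcal S_21\ge-\epsilon\Lambda^2/2$ everywhere. For large $j$, the nonzero function $f=(\varphi_j-\epsilon)^+$ therefore satisfies, on $\{f>0\}$,

$$\mathcal S_2f\ge\mathcal S_2\varphi_j-\epsilon\,\mathcal S_21>\Lambda^2(\varphi_j-3\epsilon/4)\ge\Lambda^2(1+\epsilon/4)f.$$

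From any initial state, apply $u=0$ on $[0,2]$, which reaches $\{f>0\}$ with positive probability. On each later interval of length two, use a control realizing the last inequality, chosen over a countable partition of $\{f>0\}$, and use zero elsewhere. Then $\mathbb Ee^{-\theta Z_{2i}}\ge c\,[\Lambda^2(1+\epsilon/4)]^i$. The resulting cost is strictly less than $-\theta^{-1}\log\Lambda$, contradicting the optimality of $\pi$.

Finally, a feedback of linear growth has $\mathbb EZ_1<\infty$, which the tail bound excludes. ■

**Remark 1:** The cost $\mathscr J$ is often interpreted as a trade-off between mean and variance, through its expansion at $\alpha=0$ [6, Eq. (3)]. Under Assumption 1, neither moment is finite at an optimum covered by Theorem 1 or 2, however close $\alpha<0$ is to zero.

## III. STUDIES FOR ARM REACHING MOVEMENT

### A. Model of Arm Reaching

The state of the arm model in [6, Eqs. (32)–(34)] consists of the planar position, velocity and actuator state. The command and the motor noise enter only the actuator equation. Up to a common factor, the two noise vectors are $u_x(c_1,c_2)^T$ and $u_y(c_2,c_1)^T$, with $c_1>c_2>0$. Hence every nonzero command is noisy, and $\mathcal N=\operatorname{Im}B$.

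The process noise acts nonsingularly on the velocity and the actuator state, and position is the integral of velocity. Assumption 1 therefore holds in every linear force field, including the null and divergent fields of [6]. Since $\Sigma((1,0)^T)$ has rank one, $\nu=1$ and $\chi=1/2$.

Consequently, for every $\alpha<0$, no linear feedback minimizes $\mathscr J$ for this arm. In a reaching trial of fixed duration and initial state, any control within a small $\delta$ of the optimum has mean cost at least $c\sqrt{\log(1/\delta)}$. The constants may be very small, and we do not claim that the tails are observable at physiological noise levels. The simulations of [6] use $\alpha>0$ and are not affected.

### B. An Isotropic Model in Divergent and Curl Fields

Let $m=n$ and

$$A=aI+\Omega,\quad B=bI,\quad D=dI,\quad Q=q_0I,\quad R=r_0I,$$

$$\Sigma(u)=c_1^2uu^T+c_2^2(|u|^2I-uu^T). \tag{18}$$

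Here $a\in\mathbb R$, $\Omega^T=-\Omega$, the numbers $b,d,q_0,r_0,c_1$ are positive, and $0\le c_2\le c_1$. The covariance is realized by the noise matrices $c_1I$ and $c_2(e_ie_j^T-e_je_i^T)$, $i<j$, where $(e_i)$ is the standard basis. It describes noise parallel and perpendicular to the command, as in [20]. Assumption 1 holds, and

$$\nu=1+(n-1)c_2^2/c_1^2.$$

**Theorem 3:** For the model (18) and any $\alpha<0$, there is a smooth feedback $u^*(x)=-v(|x|)\,x/|x|$ that minimizes $\mathscr J$ from every initial state. It is the only optimal locally Lipschitz feedback, and

$$v(\rho)=\frac{q_0c_1}{b}\sqrt{\frac{|\alpha|}{r_0}}\;\rho^2\,\big(1+O(1/\rho)\big)\qquad(\rho\to\infty). \tag{19}$$

1. If $\nu\le2$, the closed loop does not blow up, and $|x|$ is positive recurrent. Its stationary density is asymptotic to a positive multiple of $\rho^{\nu-5}$. Nevertheless, $Z_t/t\to\infty$ almost surely.
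2. If $\nu>2$, the closed loop blows up in finite time almost surely.
3. For a suitable $G$, the feedback $u^*$ also minimizes $J_T$ for every $T$. Fix this $G$, a horizon and an initial state, and let $\nu\ne2$. Then $\mathbb P(Z_T\ge s)\le Cs^{-\chi}$ under $u^*$. For small $\delta$, there are $\delta$-optimal controls with $\mathbb EZ_T\le C(\log(1/\delta))^{1-\chi}$. Thus the orders in Theorem 1 cannot be improved.

*Proof:* **Step 1: Reduction to one equation.** Let $\rho=|x|$ and $\varphi(x)=\exp(-\int_0^\rho g)$. Write $u=-vx/\rho+u_\perp$ with $u_\perp\perp x$, and let $\mathcal L_u$ be the generator of (1). Put $k_0=d^2/c_1^2$ and $k_1=c_2^2/c_1^2\le1$. For a constant $\lambda$, direct computation gives

$$\begin{aligned}\frac{\mathcal L_u\varphi}{\varphi}-\theta(q_0\rho^2+r_0|u|^2-\lambda)={}&\frac{d^2}2\Big(g^2-g'-\frac{(n-1)g}{\rho}\Big)-a\rho g+\theta(\lambda-q_0\rho^2)\\&+bgv-\Delta v^2-\Delta_\perp|u_\perp|^2,\end{aligned} \tag{20}$$

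where

$$\Delta=\theta r_0-\frac{c_1^2}2\Big(g^2-g'-\frac{(\nu-1)g}\rho\Big),\qquad\Delta_\perp=k_1\Delta+(1-k_1)\Big(\theta r_0+\frac{c_1^2\nu g}{2\rho}\Big).$$

If $g>0$ and $\Delta>0$, then $\Delta_\perp>0$, and (20) has the unique maximizer $u_\perp=0$, $v=bg/(2\Delta)$. The maximum is zero exactly when $b^2g^2/(4\Delta)-k_0\Delta=F$, where

$$F=\theta(q_0\rho^2-\lambda-k_0r_0)+a\rho g+\frac{d^2(n-\nu)g}{2\rho}.$$

With $\kappa=\sqrt{2\theta r_0}/c_1$, it therefore suffices to find a positive solution of

$$g'=g^2-\frac{(\nu-1)g}\rho-\kappa^2+\frac{2\Delta}{c_1^2},\qquad\Delta=\frac{\sqrt{F^2+k_0b^2g^2}-F}{2k_0}. \tag{21}$$

**Step 2: Existence.** Let $\lambda\ge0$, and substitute $g=\rho z(t)$ with $t=\rho^2$. Put $z_0=2\theta\lambda/(nd^2)$. At $(t,z)=(0,z_0)$ we have $F=-\theta(k_0r_0+\lambda\nu/n)<0$. Near this point, (21) becomes

$$2t\,z'=-n(z-z_0)+t\,\Psi(t,z,\lambda)$$

with $\Psi$ analytic. The integral form

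$$z(t)=z_0+\frac t2\int_0^1r^{n/2}\Psi(rt,z(rt),\lambda)\,dr$$

is a contraction on holomorphic functions close to $z_0$ on a small disc, locally uniformly in $\lambda$. It yields a solution $g_\lambda$ depending continuously on $\lambda$. We continue this solution by (21), whose right side is locally Lipschitz for $\rho>0$.

For $\lambda>0$, $g_\lambda$ is initially positive. For $\lambda=0$, it is initially negative, because $\Psi(0,0,0)=-2\theta q_0/d^2$.

Let $\mathcal I_-$ be the set of $\lambda>0$ for which $g_\lambda$ has a positive zero. Let $\mathcal I_+$ be the set of $\lambda>0$ for which $g_\lambda$ exceeds $\bar g=\kappa+(\nu-1)/\rho$ before any such zero. Above the nonincreasing barrier $\bar g$, (21) gives $g'>0$. Hence the two sets are disjoint. By continuous dependence, $\mathcal I_+$ is open and $\mathcal I_-$ contains all small $\lambda>0$.

At a first zero, $g'=\max\{-\kappa^2,\ 2\theta(\lambda-q_0\rho^2)/d^2\}$. If this vanished, we would have $F<0$ and $g''=-4\theta q_0\rho/d^2<0$ there, so $g$ would be negative just before the zero. The crossing is therefore transversal, and $\mathcal I_-$ is open.

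While $g>0$, (20) is nonpositive at $u=0$, which gives

$$g'+\Big(\frac{n-1}\rho+\frac{2a\rho}{d^2}\Big)g\ge\frac{2\theta(\lambda-q_0\rho^2)}{d^2}.$$

For $\lambda>q_0$, an integrating factor shows that $g$ has no zero in $(0,1]$, and that it either escapes to $+\infty$ or satisfies $g(1)\ge c(\lambda-q_0)$. Thus $\mathcal I_+$ contains all large $\lambda$.

Since $(0,\infty)$ is connected, some $\lambda>0$ belongs to neither set. For this $\lambda$, we have $0<g\le\bar g$ on $(0,\infty)$. The corresponding $\varphi$ and $u^*=-bzx/(2\Delta)$ are smooth on $\mathbb R^n$, and $0<\varphi\le1$.

**Step 3: Growth.** As $\rho\to\infty$, we have $F=\theta q_0\rho^2+O(\rho)$ and $\Delta=O(\rho^{-2})$. Hence $g'\le g^2-\kappa^2+C'/\rho$ for some $C'>0$. If $g(\rho_1)<\kappa-2C'/(\kappa\rho_1)$ at a large $\rho_1$, then $g'\le-C'/\rho_1$ from there on, contradicting $g>0$. Together with $g\le\bar g$, this gives $g=\kappa+O(1/\rho)$. Substituting into

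$$v=\frac{F+\sqrt{F^2+k_0b^2g^2}}{bg}$$

proves (19).

**Step 4: Optimality and uniqueness.** By (20), $e^{\theta\lambda t-\theta Z_t}\varphi(x(t))$ is a local supermartingale for every control, and a local martingale for $u^*$. It is bounded on bounded time intervals and tends to zero at blow-up. It is therefore a true supermartingale, and a true martingale for $u^*$. Thus $u^*$ minimizes every $J_T$ for $G=-\theta^{-1}\log\varphi$. Since $\varphi\le1$, we also get $\mathscr J(x,u^*)\le\lambda$.

Let $\psi=\varphi+\epsilon$ and $\varphi_0=\min\{\varphi(x):q_0|x|^2\le\lambda\}$. For all $u$,

$$\mathcal L_u\psi-\theta(q_0\rho^2+r_0|u|^2)\psi\le-\theta\lambda(1-\epsilon/\varphi_0)\psi.$$

Since $\psi\ge\epsilon$, every control has $\mathscr J\ge\lambda(1-\epsilon/\varphi_0)$. Letting $\epsilon\to0$ proves optimality.

Now let $\pi\ne u^*$ be locally Lipschitz. Then (20), evaluated at $u=\pi(x)$, is negative on an open set. Itô's formula and Lemma 4 give $e^{\theta\lambda}S_1\varphi<\varphi$ everywhere. By continuity, the gap is bounded below on a ball outside which $e^{\theta\lambda}S_11\le1/2$. For small $\epsilon$, therefore,

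$$e^{\theta\lambda}S_1\psi\le\psi-\frac\epsilon2\le\Big(1-\frac{\epsilon}{2+2\epsilon}\Big)\psi.$$

Iterating gives $\mathscr J(x,\pi)>\lambda$ for every $x$.

**Step 5: The closed loop.** Under $u^*$, the radius is a one-dimensional diffusion with variance rate $d^2+c_1^2v^2$ and drift

$$a\rho-bv+\frac{(n-1)(d^2+c_2^2v^2)}{2\rho}.$$

As for a Bessel process, the origin is reflecting when $n=1$ and an entrance boundary when $n\ge2$. By (19), twice the drift divided by the variance rate is $(\nu-1)/\rho+O(\rho^{-2})$ at infinity. The scale density $\mathfrak s'$ and the speed density $\mathfrak m$ are thus asymptotic to positive multiples of $\rho^{1-\nu}$ and $\rho^{\nu-5}$.

We apply the standard criteria for one-dimensional diffusions [21], [22]. If $\nu\le2$, then $\mathfrak s(\infty)=\infty$ and $\int\mathfrak m<\infty$. The radius is then nonexplosive and positive recurrent, with stationary density proportional to $\mathfrak m$. Since $\int v^2\mathfrak m=\infty$, the ergodic theorem applied to truncations of $v^2$ gives $Z_t/t\to\infty$.

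If $\nu>2$, then $n\ge3$, $\mathfrak s(0+)=-\infty$, $\mathfrak s(\infty)<\infty$, and $(\mathfrak s(\infty)-\mathfrak s)\mathfrak m=O(\rho^{-3})$ is integrable at infinity. Feller's test gives almost sure explosion. This proves statements 1 and 2.

**Step 6: Sharpness.** The tail bound in statement 3 is trivial for $\nu>2$, so let $\nu<2$. Take a nonnegative $C^2$ function $f$ equal to $\mathfrak s(|x|)$ plus a constant for $|x|\ge1$. Then $\mathcal L_{u^*}f\le C$, and $f$ grows like $|x|^{2\chi}$. Hence

$$\mathbb P\Big(\sup_{[0,T]}|x|\ge M\Big)\le CM^{-2\chi}.$$

Let $\sigma$ be the minimum of $T$ and the exit time from the ball of radius $M$. Integrating this tail bound and using (5) gives $\mathbb EZ_\sigma\le CM^{2-2\chi}$ for large $M$. Thus

$$\mathbb P(Z_T\ge s)\le CM^{-2\chi}+CM^{2-2\chi}/s,$$

and $M=\sqrt s$ gives the claim.

Finally, follow $u^*$ until $Z=s$ and use zero afterwards. This lowers $\mathbb Ee^{-\theta(Z_T+G(x(T)))}$ by at most $e^{-\theta s}$, so the new control is $Ce^{-\theta s}$-optimal for large $s$. Its expected energy is at most $C\,\mathbb E^{u^*}\min(Z_T,s)\le Cs^{1-\chi}$. Its mean cost obeys the same bound, because $\mathbb EZ_T\le C(1+\mathbb E\int_0^T|u|^2)$. Choosing $s=\theta^{-1}\log(C/\delta)$ completes the proof. ■

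**Remark 2:** In the model (18), the optimal closed loop blows up exactly when $(n-1)c_2^2>c_1^2$, that is, when the total perpendicular variance of the motor noise exceeds its parallel variance. The criterion involves neither the stability of $A$ nor the size of $\alpha<0$. It cannot hold on a line or in a plane, but it can in three dimensions.

## IV. CONCLUSION

We have studied risk-seeking control when the control-dependent noise is retained in the plant. Under Assumption 1, optimality forces the subject to gamble on large errors. The mean cost of an optimal finite-horizon control is infinite, and the effective dimension of the noise gives a lower bound on the tail that is sharp for $\nu\neq2$. In the isotropic model, the optimal feedback grows quadratically and blows up exactly when that dimension exceeds two. Existence of an optimal control for general plants, and the exact tail at $\nu=2$, are not settled here.
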